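\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\aB}{\boldsymbol{A}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cum}{\mathrm{cum}}
\newcommand{\Dcon}{\stackrel{\mathcal{D}}{\rightarrow}}

\title{Asymptotic normality of the integrated periodogram of spatial point processes under four cumulants and the optimal mixing exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
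Yang and Guan proved a central limit theorem for the integrated periodogram of a point process on $\R^d$, $d\le3$. They assume integrable cumulant intensities up to order eight, $\alpha$-mixing at the rate $k^{-3d-\varepsilon}$, a smooth taper, and regularity of the second- and fourth-order spectra. For a stationary process, we prove the theorem using cumulants only up to order four, which is the order that appears in the limiting variance, and the mixing rate $k^{-d}(\log k)^{-\beta}$ with $\beta>d+5$. When the statistic is centered at its mean, the result holds in every dimension, for every bounded taper, and with no condition on the spectra. The exponent $d$ is optimal: with eight cumulants the rate $o(k^{-d})$ suffices, while the rate $O(k^{-d})$ does not suffice with any finite number of cumulants. An edge correction gives asymptotically normal estimators of spectral means and of model parameters in every dimension. The main tool is a central limit theorem for mixing arrays which uses a non-negative envelope in place of moments above the second.

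\vspace{0.5em}
\noindent{\it Keywords and phrases:} $\alpha$-mixing, Bartlett's spectrum, edge correction, integrated periodogram, multiscale truncation, Whittle likelihood.
\end{abstract}

\section{Introduction}

Many frequency domain procedures for a spatial point pattern reduce to estimating a spectral mean $\int\phi f$, where $f$ is the spectral density of Bartlett (1964) and $\phi$ is a weight. Whittle estimation is the leading example. The usual estimator replaces $f$ by the periodogram, so inference rests on a central limit theorem (CLT) for a quadratic form of the pattern.

The Fourier transform of a point pattern has been studied by Rajala et al.\ (2023), Grainger et al.\ (2026) and Bj\"orklund (2026). For the integrated periodogram there are two approaches. The first uses summable cumulants of all orders. It goes back to Brillinger (1972), and Tang et al.\ (2026) used it to obtain a functional CLT for temporal Hawkes processes. The second uses finitely many cumulants and a mixing condition. Here the best result we know is Theorem 4.1 of Yang and Guan (2024), hereafter YG. It requires $d\le3$, cumulants up to order eight, and $\alpha$-mixing coefficients of order $k^{-3d-\varepsilon}$. It also requires an integrability condition on the fourth-order spectrum which, as we note in Remark \ref{rmk:flat}, forces $f$ to be constant.

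The limiting variance involves cumulants only up to order four, so one may ask whether these suffice. The general theory of mixing fields suggests that they do not. If the counts have $\ell$ moments, a local quadratic statistic has $\ell/2$. The theorem of Bolthausen (1982) then needs a mixing exponent larger than $d\ell/(\ell-4)$, which diverges as $\ell\downarrow4$. See Biscio and Waagepetersen (2019) for point process versions, and Doukhan et al.\ (1994) for the sharp trade-off between moments and mixing for sequences. At the endpoint, Herrndorf (1983) constructed stationary orthonormal sequences which mix arbitrarily fast and violate the CLT.

In this article, we show that the trade-off disappears for the integrated periodogram. Section \ref{sec:setup} fixes the notation. In Section \ref{sec:main}, we obtain the CLT from four cumulants and the mixing rate $k^{-d}(\log k)^{-\beta}$, and we remove the restriction on $d$ by an edge correction. The reason is that a local quadratic statistic is dominated by a squared count, which is non-negative and has summable covariances. Herrndorf's example relies on cancellation between rare large values of opposite signs, and such an envelope rules this out. Theorem \ref{thm:array} makes this precise for general mixing arrays. We have not found it in the literature, even for stationary sequences.

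In Section \ref{sec:sharp}, we show that the exponent $d$ is optimal, and we locate the threshold exactly under the eight cumulants assumed in YG. Examples are given in Section \ref{sec:ex}, and Whittle estimation is treated in Section \ref{sec:whittle}. All proofs are in the Appendix.

\section{Spectral density functions and periodograms}\label{sec:setup}

\subsection{Preliminaries}

We work in the setting of YG, and references to that paper follow its arXiv version. Let $X$ be a simple point process on $\R^d$ with counting measure $N$. Let $\gamma_k$ be its $k$th-order cumulant intensity, that is, the density of its $k$th factorial cumulant measure. We call $X$ \emph{fourth-order stationary} if $\gamma_1,\dots,\gamma_4$ exist and are translation invariant. In that case we write $\gamma_1=\lambda$ and $\gamma_2(x,y)=\gamma(x-y)$.

The complete cumulant measure $\Gamma_k$ is defined by
\[
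\Gamma_k(B_1\times\dots\times B_k)=\cum(N(B_1),\dots,N(B_k)).
\]
It is symmetric. It is the sum, over the partitions of $\{1,\dots,k\}$, of $\gamma_j$ placed on the corresponding diagonal, where $j$ is the number of blocks. Suppose that $X$ is fourth-order stationary and satisfies Assumption \ref{as:cum} below for $\ell=4$. Then for $k\in\{2,4\}$ there is a finite signed measure $\kappa_k$ with
\[
\int G\,d\Gamma_k=\iint G(x+u_1,\dots,x+u_{k-1},x)\,\kappa_k(du)\,dx .
\]
In particular, $\kappa_2(du)=\lambda\delta_0(du)+\gamma(u)du$. The spectral densities of orders two and four are
\[
f(\omega)=(2\pi)^{-d}\int e^{-i\omega^\top u}\kappa_2(du),\qquad
f_4(\omega_1,\omega_2,\omega_3)=(2\pi)^{-3d}\int e^{-i\sum_a\omega_a^\top u_a}\kappa_4(du).
\]

We write $|E|$ for the volume of $E\subset\R^d$ or the cardinality of $E\subset\Z^d$, and $\|\cdot\|_p$ for the $L^p$ norm of a function or a random variable. Also, $x^+=(x)_+=\max(x,0)$ and $x^-=\max(-x,0)$. The letter $C$ denotes a finite constant that may change between occurrences.

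\subsection{Spectral means and their estimators}

The process is observed in $D_n=\prod_{a=1}^d[-A_a/2,A_a/2]$, where $\aB=(A_1,\dots,A_d)$ depends on $n$. Products and quotients with $\aB$ are taken coordinatewise. A \emph{taper} is any bounded measurable $h\ge0$ that vanishes outside $[-1/2,1/2]^d$ and has positive integral. Put
\[
H_k=\int h^k,\qquad h_n(x)=h(x/\aB),\qquad \nu_n=(2\pi)^{-d}H_2^{-1}|D_n|^{-1}.
\]
Let $\widehat\lambda_n=H_1^{-1}|D_n|^{-1}\int h_n\,dN$, and define
\[
M(dx)=N(dx)-\lambda\,dx,\qquad \widehat M(dx)=N(dx)-\widehat\lambda_n\,dx .
\]
The periodogram is $\widehat I_{n}(\omega)=\nu_n|\int h_n(x)e^{-i\omega^\top x}\widehat M(dx)|^2$. For a real $\phi\in L^1(\R^d)\cap L^2(\R^d)$, the spectral mean and the integrated periodogram are
\[
A(\phi)=\int\phi(\omega)f(\omega)\,d\omega,\qquad
\widehat A_{n}(\phi)=\int\phi(\omega)\widehat I_{n}(\omega)\,d\omega .
\]
The weights in YG are continuous functions on a compact set, extended by zero.

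\section{Asymptotic properties of the integrated periodogram}\label{sec:main}

\subsection{Asymptotic results}

We use four assumptions. The first two are Assumptions 3.1 and 3.2 of YG.

\begin{assumption}\label{as:win}
Each $A_a$ increases to infinity with $n$, and the ratios $A_a/A_{a'}$ are bounded.
\end{assumption}

\begin{assumption}\label{as:cum}
For a given $\ell$ and all $2\le k\le\ell$, the function $\gamma_k$ exists and
\[
\sup_{x_k}\int|\gamma_k(x_1,\dots,x_k)|\,dx_1\cdots dx_{k-1}<\infty .
\]
\end{assumption}

The third is needed only because we do not assume strict stationarity.

\begin{assumption}\label{as:ui}
The variables $N(z+[0,1]^d)^4$, $z\in\Z^d$, are uniformly integrable.
\end{assumption}

For a strictly stationary process, this follows from Assumption \ref{as:cum} for $\ell=4$. For a fourth-order stationary process, it follows from Assumption \ref{as:cum} for $\ell=5$, which bounds the fifth moments.

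The last assumption concerns mixing. Let $\F(E)$ be the $\sigma$-field generated by $X\cap E$. For $\sigma$-fields $\mathcal G$ and $\mathcal G'$, let $\alpha(\mathcal G,\mathcal G')$ be the supremum of $|P(G\cap G')-P(G)P(G')|$ over $G\in\mathcal G$ and $G'\in\mathcal G'$. Define
\begin{equation}\label{eq:alpha}
\bar\alpha(k)=\sup_{E,E'}\frac{\alpha(\F(E),\F(E'))}{\max(|E|,|E'|,1)},
\end{equation}
where $E$ and $E'$ range over compact axis-parallel rectangles at distance at least $k$ in the maximum norm. Allowing all compact convex sets in (\ref{eq:alpha}) gives the larger quantity $\sup_p\alpha_{p,p}(k)/\max(p,1)$ used in YG.

\begin{assumption}\label{as:mix}
For some $\beta>d+5$, $\bar\alpha(k)=O(k^{-d}(\log k)^{-\beta})$ as $k\to\infty$.
\end{assumption}

This is weaker even than Assumption 3.3(i) of YG, the rate $k^{-d-\varepsilon}$ that they use for linear statistics. To state the main theorem, let $\sigma^2(\phi)=(2\pi)^d(H_4/H_2^2)(\Omega_1+\Omega_2)$, where
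\begin{align*}
\Omega_1&=\int\phi(\omega)\{\phi(\omega)+\phi(-\omega)\}f(\omega)^2d\omega,\\
\Omega_2&=\iint\phi(\omega_1)\phi(\omega_2)f_4(\omega_1,-\omega_1,\omega_2)\,d\omega_1d\omega_2 .
\end{align*}

\begin{theorem}[Asymptotic distribution of the integrated periodogram]\label{thm:main}
Let $d\in\N$, let $X$ be fourth-order stationary, let $h$ be a taper, and let $\phi\in L^1\cap L^2$ be real. Suppose that Assumptions \ref{as:win} and \ref{as:cum} (for $\ell=4$) hold.
\begin{itemize}
\item[(i)] We have $|D_n|\var(\widehat A_n(\phi))\to\sigma^2(\phi)$.
\item[(ii)] If Assumptions \ref{as:ui} and \ref{as:mix} also hold, then
\begin{equation}\label{eq:clt}
|D_n|^{1/2}\{\widehat A_n(\phi)-\E\widehat A_n(\phi)\}\Dcon\mathcal N(0,\sigma^2(\phi)).
\end{equation}
\item[(iii)] If $d\le3$, $h\in C^1(\R^d)$, and $f$ has bounded second derivatives, then
\[
\E\widehat A_n(\phi)=A(\phi)+o(|D_n|^{-1/2}).
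\]
Hence the centering in (\ref{eq:clt}) may be replaced by $A(\phi)$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{app:A}.\end{proof}

The hypotheses of YG, Theorem 4.1(iii), imply all of the above, so their CLT is a special case. Their Assumptions 4.1(i) and 4.2 are not needed.

\begin{remark}\label{rmk:flat}
Assumption 4.2(i) of YG states that $f_4-(2\pi)^{-3d}\lambda\in L^1(\R^{3d})$. By Fourier inversion, $\kappa_4-\lambda\delta_0$ is then absolutely continuous. However, the restriction of $\kappa_4$ to the null set $\{(x,0,0):x\ne0\}$ is $\gamma(x)dx$. So that assumption forces $\gamma=0$ almost everywhere, and it has to be removed to cover any non-constant $f$.
\end{remark}

\subsection{Edge correction in arbitrary dimension}

With a smooth taper, the edge bias is typically of order $|D_n|^{-2/d}$, which matters when $d\ge4$ (Dahlhaus and K\"unsch, 1987). We remove it by reweighting the lags, as Guyon (1982) did for lattice data.

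The function $\rho(t)=H_2^{-1}\int h(x)h(x+t)dx$ is continuous and even, with $\rho(0)=1$. Fix an even $C^\infty$ function $\chi:\R^d\to[0,1]$ that equals one near the origin and is supported in $\{\rho>1/2\}$. Let $\psi_n(u)=\chi(u/\aB)/\rho(u/\aB)$, with $0/0=0$, and define
\[
\check I_n(\omega)=\nu_n\iint h_n(x)h_n(y)\psi_n(x-y)e^{-i\omega^\top(x-y)}\widehat M(dx)\widehat M(dy),
\qquad \check A_n(\phi)=\int\phi\,\check I_n .
\]

\begin{theorem}[Edge-corrected spectral means]\label{thm:edge}
Let $d\in\N$. Suppose that the hypotheses of Theorem \ref{thm:main}(ii) hold, together with one of the following:
\begin{itemize}
\item[(a)] $\int_{\|u\|>r}\gamma(u)^2du=O(r^{-d})$ as $r\to\infty$, which is the case if $\gamma(u)=O(\|u\|^{-d})$;
\item[(b)] $\phi$ has compact support and $\bar\alpha(k)=O(k^{-2d})$.
\end{itemize}
Then $|D_n|^{1/2}\{\check A_n(\phi)-A(\phi)\}\Dcon\mathcal N(0,\sigma^2(\phi))$.
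\end{theorem}
\begin{proof}See Appendix \ref{app:edge}.\end{proof}

Condition (b) is implied by the assumptions of YG, Theorem 4.1(iii). Thus the extension to all dimensions needs no new condition on the process.

\subsection{A central limit theorem for arrays with an envelope}

Both theorems rest on the next result. It needs no stationarity. Its proof uses only that $\F(E)$ increases with $E$ and satisfies Assumption \ref{as:mix}, so it applies to general random fields.

\begin{theorem}\label{thm:array}
Suppose that Assumption \ref{as:mix} holds, and fix $R\ge1$. Let $\Lambda_n\subset\Z^d$ be a translate of $\{0,\dots,2^{L_n}-1\}^d$, where $L_n\to\infty$. For $z\in\Lambda_n$, let $Y_{n,z}$ and $W_{n,z}$ be real $\F(z+[-R,R]^d)$-measurable variables such that
\begin{itemize}
\item[(1)] $|Y_{n,z}|\le W_{n,z}$, and the family $\{W_{n,z}^2\}$ is uniformly integrable;
\item[(2)] $|\cov(Y_{n,z},Y_{n,z'})|+|\cov(W_{n,z},W_{n,z'})|\le c(z-z')$, where $\sum_{z\in\Z^d}c(z)<\infty$.
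\end{itemize}
Then $S_n=|\Lambda_n|^{-1/2}\sum_z(Y_{n,z}-\E Y_{n,z})$ satisfies
\begin{equation}\label{eq:cf}
\E e^{itS_n}-e^{-t^2\var(S_n)/2}\to0,\qquad t\in\R .
\end{equation}
\end{theorem}
\begin{proof}See Appendix \ref{app:B}.\end{proof}

In particular, a non-negative stationary field with finite variance and summable covariances obeys the CLT under Assumption \ref{as:mix}. By Herrndorf's example, the bound on the covariances of $W$ cannot be omitted.

\section{Optimality of the mixing exponent}\label{sec:sharp}

With the eight cumulants assumed in YG, the logarithmic factor can be dropped.

\begin{theorem}\label{thm:eight}
Let $X$ be fourth-order stationary, and suppose that Assumptions \ref{as:win} and \ref{as:cum} (for $\ell=8$) hold. If $\bar\alpha(k)=o(k^{-d})$, then (\ref{eq:clt}) holds for every taper and every real $\phi\in L^1\cap L^2$.
\end{theorem}
\begin{proof}See Appendix \ref{app:eight}.\end{proof}

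The next result shows that $o(k^{-d})$ cannot be relaxed to $O(k^{-d})$, however many cumulants are assumed.

\begin{theorem}[Failure at the critical rate]\label{thm:counter}
Fix $d\in\N$, $\ell\ge5$, windows satisfying Assumption \ref{as:win}, a taper $h$, and a real $\phi\in L^1\cap L^2$ whose even part is not zero. There is a simple point process $X$ on $\R^d$ with the following properties.
\begin{itemize}
\item[(i)] Its intensity functions up to order $\ell$ are those of the unit rate Poisson process.
\item[(ii)] It satisfies $\bar\alpha(k)=O(k^{-d})$, even if all bounded Borel sets are allowed in (\ref{eq:alpha}).
\item[(iii)] Along a subsequence, the left side of (\ref{eq:clt}) converges to a non-Gaussian law. The same holds with the centering $A(\phi)$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{app:counter}.\end{proof}

By (i), this process is fourth-order stationary and satisfies Assumptions \ref{as:cum} and \ref{as:ui}. For $\ell\ge8$, it meets every condition that YG, Theorem 4.1, places on $X$, except the mixing rate. The construction adapts the parity device behind the $\ell$-tuplewise independent counterexamples of Pruss (1998) and Bradley and Pruss (2009). The additional point here is the mixing bound (ii).

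\section{Examples of spatial point process models}\label{sec:ex}

\subsection{Example I: Poisson cluster processes}

Let the parents form a homogeneous Poisson process. Let the cluster sizes be i.i.d.\ with a finite fourth moment, and let the offspring displacements be i.i.d.\ with density $p$. For $k\le4$, $\gamma_k$ is a constant multiple of $\int\prod_{a\le k}p(x_a-y)dy$. Hence Assumptions \ref{as:cum} (for $\ell=4$) and \ref{as:ui} hold.

Deleting the clusters that meet both of two disjoint sets $E$ and $E'$ makes the patterns in these sets independent. Therefore $\alpha(\F(E),\F(E'))\le3\int_E\int_{E'}\gamma(x-y)dxdy$. So Assumption \ref{as:mix} holds if
\[
\int_{\|x\|>k}p(x)dx=O(k^{-d}(\log k)^{-\beta})\quad\text{for some }\beta>d+5 .
\]
If $p(x)=O(\|x\|^{-2d-\varepsilon})$, then Theorem \ref{thm:edge}(a) applies as well. For comparison, YG, Section 5.2, verify their mixing condition for Poisson cluster sizes and $p(x)=O(\|x\|^{-4d-\varepsilon})$.

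\subsection{Example II: Determinantal point processes}

Consider a stationary determinantal process with a symmetric continuous kernel $K$. As recalled in YG, Section 5.4, Assumption \ref{as:cum} holds for every $\ell$, and $K(x)=O(\|x\|^{-d-\varepsilon})$ gives $\bar\alpha(k)=O(k^{-d-2\varepsilon})$. Since $\gamma=-|K|^2$, Theorems \ref{thm:main}(ii) and \ref{thm:edge}(a) then apply in every dimension. The mixing condition of YG is verified there under the faster decay $\|x\|^{-2d-\varepsilon}$.

\section{Whittle estimation under possible model misspecification}\label{sec:whittle}

Let $D\subset\R^d$ and $\Theta\subset\R^p$ be compact, and let $\{f_\theta:\theta\in\Theta\}$ be a parametric family that need not contain $f$. For $\widetilde I_n\in\{\widehat I_n,\check I_n\}$, put
\[
\mathcal L_n(\theta)=\int_D\Big(\frac{\widetilde I_n}{f_\theta}+\log f_\theta\Big),\qquad
\mathcal L(\theta)=\int_D\Big(\frac{f}{f_\theta}+\log f_\theta\Big).
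\]

\begin{assumption}\label{as:par}
The function $f_\theta(\omega)$ is positive. Together with its first two derivatives in $\theta$, it is continuous on $\Theta\times D$. The function $\mathcal L$ has a unique minimizer $\theta_0$, which is interior to $\Theta$, and $\mathcal H=\nabla^2\mathcal L(\theta_0)$ is invertible.
\end{assumption}

\begin{corollary}\label{cor:whittle}
Suppose that Assumption \ref{as:par} holds. Take $\widetilde I_n=\widehat I_n$ under the hypotheses of Theorem \ref{thm:main}(ii) and (iii), or $\widetilde I_n=\check I_n$ under those of Theorem \ref{thm:edge}. Then any measurable minimizer $\widehat\theta_n$ of $\mathcal L_n$ satisfies
\[
|D_n|^{1/2}(\widehat\theta_n-\theta_0)\Dcon\mathcal N(0,\mathcal H^{-1}\Sigma\mathcal H^{-1}),
\]
where the symmetric matrix $\Sigma$ is given by $a^\top\Sigma a=\sigma^2(1_D\,a^\top\nabla f_{\theta_0}^{-1})$, $a\in\R^p$.
\end{corollary}
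\begin{proof}See Appendix \ref{app:whittle}.\end{proof}

The second case holds for every $d$. A result of this kind was anticipated without proof in YG, Remark 6.1, for the different correction of Guillaumin et al.\ (2022).

\section{Concluding remarks and possible extensions}

For a stationary point process, the cumulant condition under which the limiting variance is defined also yields asymptotic normality, at a mixing rate within a logarithmic factor of $k^{-d}$. Three questions remain. We do not claim that the power $d+5$ of the logarithm is optimal for $\ell=4$. The process in Theorem \ref{thm:counter} is stationary up to order $\ell$, which is the notion used in YG and in our theorems, but it is not constructed to be strictly stationary. Finally, our weights do not vary with $n$, so the kernel spectral density estimator is not covered.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep0pt}
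\item Bartlett, M. S. (1964). The spectral analysis of two-dimensional point processes. \emph{Biometrika} 51.
\item Biscio, C. A. N. and Waagepetersen, R. (2019). A general central limit theorem and a subsampling variance estimator for $\alpha$-mixing point processes. \emph{Scand. J. Stat.} 46.
\item Bj\"orklund, M. (2026). Completely positive entropy and Fourier central limit theorems for stationary random measures. arXiv:2608.22342.
\item Bolthausen, E. (1982). On the central limit theorem for stationary mixing random fields. \emph{Ann. Probab.} 10.
\item Bradley, R. C. and Pruss, A. R. (2009). A strictly stationary, $N$-tuplewise independent counterexample to the central limit theorem. \emph{Stochastic Process. Appl.} 119.
\item Brillinger, D. R. (1972). The spectral analysis of stationary interval functions. \emph{Proc. Sixth Berkeley Symp.} 1.
\item Brillinger, D. R. (1981). \emph{Time Series: Data Analysis and Theory}. Holden-Day.
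\item Dahlhaus, R. and K\"unsch, H. (1987). Edge effects and efficient parameter estimation for stationary random fields. \emph{Biometrika} 74.
\item Doukhan, P. (1994). \emph{Mixing: Properties and Examples}. Springer.
\item Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30.
\item Grainger, J. P., Rajala, T. A., Murrell, D. J. and Olhede, S. C. (2026). Spectral estimation for point processes and random fields. \emph{Biometrika} 113.
\item Guillaumin, A. P., Sykulski, A. M., Olhede, S. C. and Simons, F. J. (2022). The debiased spatial Whittle likelihood. \emph{J. R. Stat. Soc. B} 84.
\item Guyon, X. (1982). Parameter estimation for a stationary process on a $d$-dimensional lattice. \emph{Biometrika} 69.
\item Herrndorf, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. \emph{Ann. Probab.} 11.
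\item Ibragimov, I. A. (1962). Some limit theorems for stationary processes. \emph{Theory Probab. Appl.} 7.
\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Merlev\`ede, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. \emph{High Dimensional Probability V}, IMS.
\item Pruss, A. R. (1998). A bounded $N$-tuplewise independent and identically distributed counterexample to the CLT. \emph{Probab. Theory Related Fields} 111.
\item Rajala, T. A., Olhede, S. C., Grainger, J. P. and Murrell, D. J. (2023). What is the Fourier transform of a spatial point process? \emph{IEEE Trans. Inform. Theory} 69.
\item Tang, Y., Kresin, C., Baeumer, B. and Wang, T. (2026). Spectral analysis of multivariate stationary Hawkes processes. arXiv:2604.10376.
\item Yang, J. and Guan, Y. (2024). Fourier analysis of spatial point processes. arXiv:2401.06403.
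\end{list}}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:A}

For a bounded kernel $q$ with bounded support, let $Q(q)=\iint q(x,y)M(dx)M(dy)$. For a real, even, bounded $w\in L^2$, put $\|w\|_*=\|w\|_2+\sup|w|$ and
\[
q_n(x,y)=h_n(x)h_n(y)w(x-y),\qquad Q_n(w)=Q(q_n).
\]
Define $\widehat Q_n(w)$ in the same way with $\widehat M$ in place of $M$. The function
\[
w_\phi(u)=\int\phi(\omega)\cos(\omega^\top u)d\omega
\]
is even, continuous, square integrable, and vanishes at infinity. By Fubini's theorem, $\widehat A_n(\phi)=\nu_n\widehat Q_n(w_\phi)$ and
\begin{equation}\label{eq:mean}
A(\phi)=(2\pi)^{-d}\int w_\phi\,d\kappa_2,\qquad
\nu_n\E Q_n(w)=(2\pi)^{-d}\int\rho(u/\aB)w(u)\kappa_2(du).
\end{equation}

\subsection{Proof of the asymptotic variance}

Let
\[
\tau^2(w)=2\iiint w(z)w(z+u-v)\,dz\,\kappa_2(du)\kappa_2(dv)+\int w(u_1-u_2)w(u_3)\,\kappa_4(du).
\]

\begin{lemma}\label{lem:var}
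Let $X$ be fourth-order stationary, and suppose that Assumptions \ref{as:win} and \ref{as:cum} (for $\ell=4$) hold.
\begin{itemize}
\item[(a)] With $C$ independent of $n$ and $w$,
\[
\|Q_n(w)-\E Q_n(w)\|_2+\|\widehat Q_n(w)-Q_n(w)\|_2\le C|D_n|^{1/2}\|w\|_* .
\]
\item[(b)] For fixed $w$, $\|\widehat Q_n(w)-Q_n(w)\|_2=o(|D_n|^{1/2})$ and $|D_n|^{-1}\var\, Q_n(w)\to H_4\tau^2(w)$.
\end{itemize}
\end{lemma}

\begin{proof}
The fourth moment measure of $M$ is $\Gamma_4$ plus the three pairings of $\Gamma_2$. Put $\vartheta_n(t_1,t_2,t_3)=|D_n|^{-1}\int h_n(x)\prod_{a}h_n(x+t_a)dx$. Then
\begin{align*}
|D_n|^{-1}\var\, Q_n(w)={}&2\iiint w(z)w(z+u-v)\vartheta_n(z,v,z+u)\,dz\,\kappa_2(du)\kappa_2(dv)\\
&+\int w(u_1-u_2)w(u_3)\vartheta_n(u_1,u_2,u_3)\,\kappa_4(du).
\end{align*}
The functions $\vartheta_n$ are uniformly bounded. They tend to $H_4$ pointwise, because translation is continuous in $L^4$. Since $\int|w(z)w(z+t)|dz\le\|w\|_2^2$, the right side is at most $C\|w\|_*^2$. By dominated convergence it tends to $H_4\tau^2(w)$.

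Next, with $g_n=h_n\cdot(w*h_n)$,
\[
\widehat Q_n(w)-Q_n(w)=-2(\widehat\lambda_n-\lambda)\int g_n\,dM+(\widehat\lambda_n-\lambda)^2\int g_n(x)dx .
\]
For $g$ supported in $D_n$, the finiteness of $\kappa_2$ and $\kappa_4$ gives $\|\int g\,dM\|_4\le C|D_n|^{1/2}\sup|g|$. In particular, $\|\widehat\lambda_n-\lambda\|_4\le C|D_n|^{-1/2}$. Therefore, for every $r\ge0$,
\[
\|\widehat Q_n(w)-Q_n(w)\|_2\le C\sup|w*h_n|
\le C\int_{\|u\|\le r}|w|+C|D_n|^{1/2}\Big(\int_{\|u\|>r}w^2\Big)^{1/2}.
\]
Taking $r=0$ gives (a). Letting $n\to\infty$ and then $r\to\infty$ gives (b).
\end{proof}

Let $\phi_e$ be the even part of $\phi$. Plancherel's theorem gives
\[
\int w_\phi(z)w_\phi(z+t)dz=(2\pi)^d\int\phi_e(\omega)^2e^{i\omega^\top t}d\omega .
\]
Hence the first term of $\tau^2(w_\phi)$ is $2(2\pi)^{3d}\int\phi_e^2f^2=(2\pi)^{3d}\Omega_1$. By the symmetry of $\Gamma_4$, $f_4(\omega_1,-\omega_1,\omega_2)$ is even in each of $\omega_1$ and $\omega_2$, so the second term is $(2\pi)^{3d}\Omega_2$. Part (i) now follows from Lemma \ref{lem:var}(b). \hfill$\Box$

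\subsection{Proof of the asymptotic normality}\label{app:normal}

By Lemma \ref{lem:var}(b), it suffices to prove that, for $w=w_\phi$,
\begin{equation}\label{eq:Qclt}
|D_n|^{-1/2}\{Q_n(w)-\E Q_n(w)\}\Dcon\mathcal N(0,H_4\tau^2(w)).
\end{equation}
The truncations $w_\phi1_{[-R+1,R-1]^d}$ converge to $w_\phi$ in $\|\cdot\|_*$ as $R\to\infty$. By Lemma \ref{lem:var}(a), we may therefore assume that $w$ is bounded, even, and supported in $[-R+1,R-1]^d$.

Let $B_z=z+[-R,R]^d$, and put
\begin{equation}\label{eq:Y}
Y_{n,z}=Q\big(q_n1_{(z+[0,1)^d)\times\R^d}\big),\qquad W_{n,z}=C_*\{1+M(B_z)^2\}.
\end{equation}
By Assumption \ref{as:win}, there are cubes $\Lambda_n$ as in Theorem \ref{thm:array} with $|\Lambda_n|\asymp|D_n|$ and $Q_n(w)=\sum_{z\in\Lambda_n}Y_{n,z}$. The kernel of $Y_{n,z}$ is supported in $B_z^2$. So $|Y_{n,z}|\le C\{M(B_z)+2\lambda|B_z|\}^2\le W_{n,z}$ if $C_*$ is large. With Assumption \ref{as:ui}, this gives condition (1) of Theorem \ref{thm:array}.

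Both $Y_{n,z}$ and $M(B_z)^2$ are of the form $Q(q)$, with $q$ uniformly bounded and supported in $B_z^2$. So the covariances in condition (2) are at most
\[
C\big\{|\Gamma_2|(B_z\times B_{z'})^2+|\Gamma_4|(B_z^2\times B_{z'}^2)\big\}.
\]
This depends only on $z-z'$. It is summable over $z'$, because the cubes $B_{z'}$ have bounded overlap and $\kappa_2,\kappa_4$ are finite.

Theorem \ref{thm:array} and Lemma \ref{lem:var}(b) now give (\ref{eq:Qclt}) along every subsequence on which $|\Lambda_n|/|D_n|$ converges. Hence (\ref{eq:Qclt}) holds, which proves (ii). \hfill$\Box$

\subsection{Proof of the asymptotic bias}

We have $\rho(t)=\int e^{it^\top v}F(v)dv$, where $F(v)=(2\pi)^{-d}H_2^{-1}|\int h(x)e^{-ix^\top v}dx|^2$ is an even probability density. It has a finite second moment since $h\in C^1(\R^d)$. By (\ref{eq:mean}),
\[
\nu_n\E Q_n(w_\phi)-A(\phi)=\frac12\iint\phi(\omega)\{f(\omega+v/\aB)+f(\omega-v/\aB)-2f(\omega)\}F(v)\,dv\,d\omega .
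\]
This is $O(|D_n|^{-2/d})$, which is $o(|D_n|^{-1/2})$ for $d\le3$. Lemma \ref{lem:var}(b) then gives (iii). \hfill$\Box$

\section{Proof of Theorem \ref{thm:array}}\label{app:B}

We use the following covariance inequality (Doukhan, 1994, Section 1.2.2). If $U$ and $V$ are measurable with respect to $\mathcal G$ and $\mathcal G'$, and $p,q\in[1,\infty]$ satisfy $1/p+1/q<1$, then
\begin{equation}\label{eq:dav}
|\cov(U,V)|\le C\alpha(\mathcal G,\mathcal G')^{1-1/p-1/q}\|U\|_p\|V\|_q ,
\end{equation}
with an absolute constant $C$.

Two devices below are borrowed. The removal of corridors at every scale follows Merlev\`ede et al.\ (2009). Bounding moments by repeated doubling is classical (see Ibragimov, 1962). The new step is Lemma \ref{lem:key}.

Let $b=\beta/(d+5)>1$ and $K_j=(j+1)^b$. Note that $\sum_jK_j^{-1}<\infty$.

\subsection{Reduction to a binary tree}\label{app:tree}

Measure coordinates from the lowest corner of $\Lambda_n$, and fix $s_0\in\N$. Discard a site $z$ if $(z_a\bmod 2^s)<2^ss^{-b}$ for some coordinate $a$ and some $s_0\le s\le L_n$. The proportion of discarded sites is at most $d\sum_{s\ge s_0}(s^{-b}+2^{-s})$.

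Set $Y_{n,z}=W_{n,z}=0$ at the discarded sites. This preserves (1) and (2). By (2), the resulting change in $S_n$ tends to zero in $L^2$ as $s_0\to\infty$, uniformly in $n$. So it suffices to prove (\ref{eq:cf}) for the modified array, with $s_0$ fixed.

Form a binary tree whose root is $\Lambda_n$, at level $J_n=dL_n$, by repeatedly halving each box along its first longest side. A node at level $j$ is a box with $2^j$ sites. For a node $u$, let $E_u$ be the smallest rectangle containing $z+[-R,R]^d$ for every retained $z\in u$, and let $\F_u=\F(E_u)$. If $u$ has no retained site, let $\F_u$ be trivial. These $\sigma$-fields increase towards the root.

Let $u\ne v$ be nodes at level $j$ whose lowest common ancestor is at level $k$. Then
\begin{equation}\label{eq:tree}
\alpha(\F_u,\F_v)\le C_0\,2^{j-k}K_k^{-5}.
\end{equation}
Indeed, $E_u$ and $E_v$ have volume at most $(2R+1)^d2^j$. Put $s=\lceil k/d\rceil-1$. If $s\ge s_0$, their distance is at least $2^ss^{-b}-2R$. For large $k$, Assumption \ref{as:mix} therefore gives the bound $C2^{j-k}k^{bd-\beta}$, and $\beta-bd=5b$. The remaining values of $k$ are covered by enlarging $C_0$.

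\subsection{Tails of sums of non-negative variables}

A \emph{field of level $m$} is a family $\xi=(\xi_v)$ of square integrable, $\F_v$-measurable variables, indexed by the level $m$ nodes of all the trees. For a node $u$ at level $j\ge m$, let
\[
T_u(\xi)=2^{-(j-m)/2}\sum_{v\subset u}(\xi_v-\E\xi_v),\qquad
[\xi]=\max\Big\{\sup_v\|\xi_v\|_2,\ \sup_u\|T_u(\xi)\|_2\Big\}.
\]
We call $\xi$ \emph{admissible} if $\xi_v\ge0$, the family $\{\xi_v^2\}$ is uniformly integrable, and $[\xi]<\infty$.

Fix a free ultrafilter $\mathcal U$ on $\N$. It serves only to take limits in $n$ consistently. For a bounded family of numbers $(x_u)$, let $\langle x_u\rangle_j$ be the limit along $\mathcal U$ of the average of $x_u$ over the level $j$ nodes of the $n$th tree. For an $L^2$-bounded family $Z=(Z_u)$ defined at all sufficiently high levels, let
\[
\Delta(Z)=\inf_{B>0}\ \limsup_{j\to\infty}\ \big\langle\E(|Z_u|-BK_j)_+^2\big\rangle_j^{1/2}.
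\]
By Minkowski's inequality, $\Delta$ is a seminorm. Also, $\Delta(Z)\le\sup_u\|Z_u\|_2$.

\begin{lemma}\label{lem:key}
Under (\ref{eq:tree}), every admissible field $\xi$ satisfies $\Delta(T(\xi))=0$.
\end{lemma}

\begin{proof}
Let $\xi$ have level $m$, and assume that $[\xi]\le1$. All constants in this proof depend only on $C_0$ and $b$, and not on $m$ or $\xi$. The children of $u$ are denoted by $u'$ and $u''$.

\vspace{0.5em}
\noindent\emph{Step 1: truncation from below at every level.} At level $m$, let $Z_u=\xi_u-\E\xi_u$ and $s_m=1$. For $u$ at level $j>m$, define recursively
\[
U_u=\frac{Z_{u'}+Z_{u''}}{\sqrt2},\qquad O_u=(U_u^--s_{j-1}K_j)_+,\qquad Z_u=U_u+O_u-\E O_u .
\]
Let $O^{(j)}$ be the level $j$ field $(O_u)$, and let $s_j=s_{j-1}+[O^{(j)}]$. The induction below shows that $s_j$ is finite. By construction,
\begin{equation}\label{eq:decomp}
Z_u=T_u(\xi)+\sum_{k=m+1}^jT_u(O^{(k)}),
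\end{equation}
and $U_u$ is the same sum without the term $k=j$. Hence $\|U_u\|_2\le s_{j-1}$ and $\|Z_u\|_2\le s_j$. Moreover, $Z_u=\max(U_u,-s_{j-1}K_j)-\E O_u$ and $0\le\E O_u\le s_{j-1}$. Therefore
\begin{equation}\label{eq:signs}
Z_u^-\le2s_jK_j,\qquad Z_u^-\le U_u^-+s_{j-1},\qquad Z_u^+\le U_u^+ .
\end{equation}
The first bound also holds at level $m$, where $Z_u^-\le\E\xi_u\le1$ because $\xi_u\ge0$.

We claim that $\|Z_u^-\|_4\le Bs_j$ at every level $j$, for a constant $B\ge2$. This is clear at level $m$. Assume it at level $j-1$, and put $V'=Z_{u'}^-/s_{j-1}$ and $V''=Z_{u''}^-/s_{j-1}$. These variables lie in $[0,2K_j]$. Their $L^2$ norms are at most $1$ and their $L^4$ norms are at most $B$. By (\ref{eq:dav}) and (\ref{eq:tree}), each mixed moment of total degree four factorizes up to an error $CK_j^4K_j^{-5}\le C$. Thus
\[
s_{j-1}^{-4}\,\E(U_u^-)^4\le\tfrac14\E(V'+V'')^4\le\tfrac12B^4+2B^3+C_1,
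\]
where $C_1$ does not depend on $B$. Fix $B$ so large that the right side is at most $(B-1)^4$. The second bound in (\ref{eq:signs}) then gives the claim at level $j$.

Since $O_u\le(U_u^-)^2/(s_{j-1}K_j)$, we obtain $\|O_u\|_2\le B^2s_{j-1}/K_j$. We also have $0\le O_u\le U_u^-\le3s_{j-1}K_j$. Given a node at level $j$, there are $2^{k-j-1}$ other nodes at that level whose lowest common ancestor with it is at level $k$. So (\ref{eq:dav}) and (\ref{eq:tree}) yield
\[
[O^{(j)}]^2\le B^4s_{j-1}^2K_j^{-2}+Cs_{j-1}^2K_j^2\sum_{k>j}K_k^{-5}\le Cs_{j-1}^2K_j^{-2}.
\]
Hence $s_j\le s_{j-1}(1+C/K_j)$. As $\sum_jK_j^{-1}<\infty$, there is a constant $\bar s$ with
\begin{equation}\label{eq:small}
s_j\le\bar s,\qquad [O^{(j)}]\le C_2/K_j,\qquad j>m .
\end{equation}
Each $O^{(j)}$ is non-negative and bounded, so it is admissible.

\vspace{0.5em}
\noindent\emph{Step 2: $\Delta(Z)=0$.} Let $t_j=2\bar sK_j$, and put $P_u=(Z_u-t_j)_+$ for $u$ at level $j$. Then $|Z_u-P_u|\le t_j$ and $\E P_u\le\bar s^2/t_j$. For siblings $u',u''$ at level $j$, write
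\[
\cov(Z_{u'},Z_{u''})=\cov(Z_{u'}-P_{u'},Z_{u''})+\cov(P_{u'},Z_{u''}-P_{u''})+\cov(P_{u'},P_{u''}).
\]
By (\ref{eq:dav}) with exponents $\infty$ and $2$, the first two terms are $O(K_j^{-3/2})$. Hence
\[
0\le\E[P_{u'}P_{u''}]\le\cov(Z_{u'},Z_{u''})+C/K_j .
\]
Now $\cov(Z_{u'},Z_{u''})=\E U_u^2-\frac12(\E Z_{u'}^2+\E Z_{u''}^2)$, and $|\E U_u^2-\E Z_u^2|\le C/K_j$ by (\ref{eq:small}). Put $v_j=\langle\E Z_u^2\rangle_j$ and $\pi_j=\langle\E[P_{u'}P_{u''}]\rangle_{j+1}$. Then $0\le\pi_j\le v_{j+1}-v_j+C/K_j$. Since $0\le v_j\le\bar s^2$, telescoping gives
\begin{equation}\label{eq:pi}
\sum_{j\ge m}\pi_j<\infty .
\end{equation}

Let $p_j(t)=\langle\E(Z_u-t)_+^2\rangle_j$. Take $u$ at level $j+1$ and $t\ge3t_j$, so that $\sqrt2\,t-2t_j\ge t-t_j$. By the last bound in (\ref{eq:signs}),
\[
\sqrt2\,(Z_u-t)_+\le(Z_{u'}+Z_{u''}-\sqrt2\,t)_+\le\big(P_{u'}+P_{u''}-(t-t_j)\big)_+ .
\]
For $x,y,a\ge0$ we have
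\[
(x+y-a)_+^2\le(x-a)_+^2+(y-a)_+^2+2xy,
\]
because $x\mapsto(x-a)_+^2$ vanishes at $0$ and has a $2$-Lipschitz derivative. Also, $(P_{u'}-(t-t_j))_+=(Z_{u'}-t)_+$. It follows that $p_{j+1}(t)\le p_j(t)+\pi_j$ for $t\ge3t_j$. Iterating from a fixed level $j_0\ge m$ gives
\[
p_j(3t_j)\le p_{j_0}(3t_j)+\sum_{k\ge j_0}\pi_k,\qquad j\ge j_0 .
\]
By (\ref{eq:decomp}), the variables $Z_u^2$ at level $j_0$ are uniformly integrable. So $p_{j_0}(3t_j)\to0$ as $j\to\infty$. Letting $j_0\to\infty$ and using (\ref{eq:pi}), we get $p_j(3t_j)\to0$. Since $Z_u\ge-t_j$, this proves $\Delta(Z)=0$.

\vspace{0.5em}
\noindent\emph{Step 3: contraction.} Let $\mu_m\in[0,1]$ be the supremum of $\Delta(T(\xi))$ over admissible fields of level $m$ with $[\xi]\le1$. By (\ref{eq:decomp}), (\ref{eq:small}) and Step 2, for every $m'>m$,
\[
\Delta(T(\xi))\le\sum_{k=m+1}^{m'}\Delta(T(O^{(k)}))+C_2\sum_{k>m'}K_k^{-1}.
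\]
Here $\Delta(T(O^{(k)}))\le C_2\mu_k/K_k$, since $O^{(k)}$ is admissible. Letting $m'\to\infty$ gives
\begin{equation}\label{eq:contract}
\mu_m\le C_2\sum_{k>m}\mu_k/K_k,\qquad m\ge0 .
\end{equation}
Choose $m_1$ with $C_2\sum_{k>m_1}K_k^{-1}\le1/2$. Then $\sup_{m\ge m_1}\mu_m\le\frac12\sup_{m\ge m_1}\mu_m$, so $\mu_m=0$ for $m\ge m_1$. Downward induction in (\ref{eq:contract}) gives $\mu_m=0$ for all $m$.
\end{proof}

\subsection{The Lindeberg condition and the conclusion}

Regard $Y$ and $W$ as fields of level $0$, and write $T_u=T_u(Y)$. By (1) and (2), the fields $Y+W$ and $W$ are admissible. Lemma \ref{lem:key} therefore gives $\Delta(T)=0$. This concerns levels that stay fixed as $n\to\infty$. We now transfer it to levels near the root.

Let $V_{n,j}$ be the average of $\var(T_u)$ over the level $j$ nodes of the $n$th tree. It equals $|\Lambda_n|^{-1}\sum\cov(Y_{n,z},Y_{n,z'})$, where the sum is over pairs lying in a common level $j$ box. Thus, for $j_0\le j\le J_n$,
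\begin{equation}\label{eq:V}
|V_{n,j}-V_{n,j_0}|\le\delta_{j_0}:=\sum_zc(z)\min\big(1,2^{-\lfloor j_0/d\rfloor}\|z\|_1\big),
\end{equation}
and $\delta_{j_0}\to0$ as $j_0\to\infty$.

Let $g_K(x)=K^2(1-e^{-x^2/K^2})$ and $r_K(x)=x^2-g_K(x)$. The function $g_K$ increases with $K$, and
\begin{equation}\label{eq:r}
e^{-1}x^21_{\{|x|\ge K\}}\le r_K(x)\le\min(x^2,x^4/K^2).
\end{equation}
Let $\epsilon_{n,j}$ be the average of $\E r_{K_j^2}(T_u)$ over the level $j$ nodes of the $n$th tree. For every $B>0$, (\ref{eq:r}) gives $r_{K_j^2}(x)\le4B^2K_j^{-2}x^2+4(|x|-BK_j)_+^2$. Since $\Delta(T)=0$,
\begin{equation}\label{eq:eps}
\lim_{j\to\infty}\ \lim_{n\to\mathcal U}\epsilon_{n,j}=0 .
\end{equation}

Let $u$ be at level $j$, and let $\varphi',\varphi''$ be the characteristic functions of $T_{u'},T_{u''}$. Then $|1-\varphi'(t)|+|1-\varphi''(t)|\le Ct^2$. By (\ref{eq:dav}) and (\ref{eq:tree}), with $\varphi',\varphi''$ evaluated at $t/\sqrt2$,
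\[
1-\E e^{itT_u}=(1-\varphi')+(1-\varphi'')+O(t^4+K_j^{-5}).
\]
Now $g_K(x)$ is the mean of $K^2(1-e^{i\zeta x/K})$ over $\zeta\sim\mathcal N(0,2)$. Taking $t=\zeta/K$ and averaging gives
\[
\E g_K(T_u)=\tfrac12\big\{\E g_{\sqrt2K}(T_{u'})+\E g_{\sqrt2K}(T_{u''})\big\}+O(K^{-2}+K^2K_j^{-5}).
\]
Take $K=K_j^2$ and use $g_{\sqrt2K}\ge g_{K_{j-1}^2}$. We find
\[
V_{n,j}-\epsilon_{n,j}\ge V_{n,j-1}-\epsilon_{n,j-1}-C/K_j .
\]
Together with (\ref{eq:V}), this yields
\[
\epsilon_{n,j}\le\epsilon_{n,j_0}+\delta_{j_0}+C\sum_{k>j_0}K_k^{-1},\qquad j_0\le j\le J_n .
\]
By (\ref{eq:eps}), $\epsilon_{n,j_n}\to0$ along $\mathcal U$ whenever $j_n\le J_n$ and $j_n\to\infty$. Since $\mathcal U$ was arbitrary, $\epsilon_{n,j_n}\to0$ in the ordinary sense.

Choose $j_n=J_n-\lceil\frac92\log_2K_{J_n}\rceil$. There are $k_n\asymp K_{j_n}^{9/2}$ nodes at level $j_n$, and $S_n=k_n^{-1/2}\sum_uT_u$, summed over these nodes. Applying (\ref{eq:dav}) at each of the $k_n-1$ nodes above this level gives
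\[
\Big|\E e^{itS_n}-\prod_u\E e^{itT_u/\sqrt{k_n}}\Big|\le Ck_nK_{j_n}^{-5}\to0 .
\]
For $\eta>0$ and large $n$, we have $\eta\sqrt{k_n}\ge K_{j_n}^2$. So (\ref{eq:r}) gives
\[
k_n^{-1}\sum_u\E\big[T_u^21_{\{|T_u|>\eta\sqrt{k_n}\}}\big]\le e\,\epsilon_{n,j_n}\to0 .
\]
By Lindeberg's theorem, applied along subsequences on which $V_{n,j_n}$ converges, the product equals $e^{-t^2V_{n,j_n}/2}+o(1)$. Finally, $V_{n,j_n}-\var(S_n)\to0$ by (\ref{eq:V}). This proves (\ref{eq:cf}). \hfill$\Box$

\section{Proofs of the remaining results}

\subsection{Proof of Theorem \ref{thm:edge}}\label{app:edge}

Write $w=w_\phi$, so that $\check A_n(\phi)=\nu_n\widehat Q_n(\psi_nw)$. We have $0\le\psi_n\le2$, and $\psi_n\to1$ locally uniformly. Hence $\|(\psi_n-1)w\|_*\to0$. By Lemma \ref{lem:var} and (\ref{eq:Qclt}),
\[
|D_n|^{1/2}\{\check A_n(\phi)-\nu_n\E Q_n(\psi_nw)\}\Dcon\mathcal N(0,\sigma^2(\phi)).
\]
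By (\ref{eq:mean}), $A(\phi)-\nu_n\E Q_n(\psi_nw)=(2\pi)^{-d}\int v_n\gamma$, where $v_n(u)=\{1-\chi(u/\aB)\}w(u)$. The function $v_n$ vanishes on a ball about the origin of radius $r_n\asymp|D_n|^{1/d}$. It remains to show that $\int v_n\gamma=o(r_n^{-d/2})$.

Under (a), this follows from the Cauchy--Schwarz inequality and $\|v_n\|_2\to0$.

Under (b), $w$ belongs to the $L^2$-Sobolev space $\mathsf H^d$ of order $d$, so $\|v_n\|_{\mathsf H^d}\to0$. Use a smooth partition of unity formed by the integer translates of one function to write $v_n=\sum_{z\in\Z^d}v_{n,z}$. Here $v_{n,z}$ is supported in $z+[-1,1]^d$, and $\sum_z\|v_{n,z}\|_{\mathsf H^d}^2\le C\|v_n\|_{\mathsf H^d}^2$. For large $n$, only indices with $\|z\|\ge r_n/2$ occur.

Write $v_{n,z}(u)=\int e^{i\omega^\top u}\widetilde v_{n,z}(\omega)d\omega$. By Cauchy--Schwarz, $\|\widetilde v_{n,z}\|_1\le C\|v_{n,z}\|_{\mathsf H^d}$. With the disjoint cubes $E=z+[-1,2]^d$ and $E'=[0,1]^d$,
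\[
\int v_{n,z}\gamma=\int\widetilde v_{n,z}(\omega)\Big\{\int_E\int_{E'}e^{i\omega^\top(x-y)}\gamma(x-y)\,dy\,dx\Big\}d\omega .
\]
The term in braces is the covariance of $\int_Ee^{i\omega^\top x}N(dx)$ and $\int_{E'}e^{i\omega^\top y}N(dy)$. By (\ref{eq:dav}) with $p=q=4$, it is $O(\|z\|^{-d})$ uniformly in $\omega$. Therefore
\[
\Big|\int v_n\gamma\Big|\le C\|v_n\|_{\mathsf H^d}\Big(\sum_{\|z\|\ge r_n/2}\|z\|^{-2d}\Big)^{1/2}=o(r_n^{-d/2}).
\]
This completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:eight}}\label{app:eight}

By the reduction in Appendix \ref{app:normal}, it suffices to prove (\ref{eq:cf}) for the variables $Y_{n,z}$ in (\ref{eq:Y}). They still satisfy condition (2), and hence (\ref{eq:V}).

We first bound fourth moments. By the product formula for cumulants (Brillinger, 1981, Theorem 2.3.2), $\cum(Y_{n,z_1},\dots,Y_{n,z_4})$ is a sum over the indecomposable partitions, without singletons, of a table with four rows and two columns. Each term is at most a constant times a product over the blocks. A block with $k$ entries, lying in rows $a_1,\dots,a_k$, contributes the factor $|\Gamma_k|(B_{z_{a_1}}\times\dots\times B_{z_{a_k}})$.

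Assumption \ref{as:cum} gives $|\Gamma_k|(B_z\times\R^{d(k-1)})\le C$ for $k\le8$. So each factor has a bounded sum over all but any one of the sites on which it depends. By indecomposability, we can order the blocks so that the first meets row $1$ and each later block meets a row met earlier. Summing in reverse order over the sites that each block introduces gives
\[
\sum_{z_2,z_3,z_4}|\cum(Y_{n,z_1},\dots,Y_{n,z_4})|\le C .
\]
Thus $\E T_u^4\le C$ for all nodes $u$, also if some of the $Y_{n,z}$ are replaced by zero.

Fix $q\in\N$ and $\delta\in(0,1)$. Use the tree of Appendix \ref{app:tree}, but now discard $z$ when $(z_a\bmod2^{L_n-q})<\delta2^{L_n-q}$ for some $a$. This changes $S_n$ by at most $C\delta^{1/2}+o(1)$ in $L^2$. Siblings at levels $J_n-dq$ and above depend on rectangles of volume $O(2^{dL_n})$ at distance at least $\delta2^{L_n-q}-2R$. Their mixing coefficients tend to zero, since $\bar\alpha(k)=o(k^{-d})$.

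Hence $\E e^{itS_n}$ is within $o(1)$ of $\prod_u\E\exp(it2^{-dq/2}T_u)$, the product being over the $2^{dq}$ nodes at level $J_n-dq$. By Taylor's formula and the moment bound, this product is within $C2^{-dq/2}$ of $\exp(-t^2V_{n,J_n-dq}/2)$. Use (\ref{eq:V}) and let $n\to\infty$, then $q\to\infty$ and $\delta\to0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:counter}}\label{app:counter}

\noindent\emph{The construction.} Let $\Pi$ be the unit rate Poisson process, with expectation $\E_0$. Let $w=w_\phi$, and let $\sigma^2$ be the value of $\sigma^2(\phi)$ for $\Pi$. It is positive, because $\tau^2(w)=2\|w\|_2^2+w(0)^2$. Put $r=\ell+1$, and cut $[-1/2,1/2]^d$ into disjoint slabs $F_1,\dots,F_r$ with $\int_{F_a}h^4=H_4/r$. For a Borel set $S$, define the following function of the pattern in $S$:
\[
\zeta_n(S)=|D_n|^{1/2}\nu_n\{Q(q_n1_{S\times S})-\E_0Q(q_n1_{S\times S})\}.
\]

Under $\Pi$, (\ref{eq:Qclt}) for the taper $h1_{F_a}$ gives $\zeta_n(\aB F_a)\Dcon\mathcal N(0,\sigma^2/r)$. Also, for symmetric $q$,
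\[
\var\, Q(q)=2\iint q^2+\int q(x,x)^2dx .
\]
For fixed $u$, the set of $x$ such that $x$ and $x+u$ lie in different sets $\aB F_a$ has volume $o(|D_n|)$. By dominated convergence, $\zeta_n(D_n)-\sum_a\zeta_n(\aB F_a)\to0$ in $L^2$. The same variance formula shows that removing a fixed bounded set from $\aB F_a$ changes $\zeta_n(\aB F_a)$ by $o(1)$ in $L^2$.

We can therefore choose $n_1<n_2<\cdots$ inductively as follows. Put $D_{n_0}=\emptyset$, $S_{j,a}=(\aB(n_j)F_a)\setminus D_{n_{j-1}}$ and $\zeta_{j,a}=\zeta_{n_j}(S_{j,a})$. We require that $|D_{n_j}|\ge2|D_{n_{j-1}}|$, that $\zeta_{j,a}\Dcon\mathcal N(0,\sigma^2/r)$ under $\Pi$ as $j\to\infty$, and that
\begin{equation}\label{eq:split}
\E_0\Big\{\zeta_{n_j}(D_{n_j})-\sum_a\zeta_{j,a}\Big\}^2\le4^{-j}.
\end{equation}
Let $G_{j,a}=\frac12(\sin\zeta_{j,a}-\E_0\sin\zeta_{j,a})\in[-1,1]$. Define $X$ to be independent across the regions $D_{n_j}\setminus D_{n_{j-1}}$. On the $j$th region, let its law have density $1+\prod_{a=1}^rG_{j,a}$ with respect to that of $\Pi$.

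\vspace{0.5em}
\noindent\emph{The intensities.} The sets $S_{j,a}$ partition $\R^d$. Any $\ell$ of them omit at least one set from every region, and integrating out an omitted set removes the product from the density. So $X$ is Poisson on the union of any $\ell$ of these sets. This proves (i).

\vspace{0.5em}
\noindent\emph{The mixing rate.} Adding a point $x$ changes $Q(q)$ by $q(x,x)+2\int q(x,y)M(dy)$. For our kernels, this has second moment at most $C\|w\|_*^2$ under $\Pi$. Hence the change $\mathsf D_xG_{j,a}$ caused by adding $x$ satisfies $\E_0(\mathsf D_xG_{j,a})^2\le C/|D_{n_j}|$.

For a bounded Borel set $B$, let $G_{j,a}^B=\E_0[G_{j,a}\mid\Pi\cap B]$. The Poincar\'e inequality (Last and Penrose, 2017, Theorem 18.7) states that $\var\, G\le\int\E_0(\mathsf D_xG)^2dx$ for every square integrable function $G$ of $\Pi$. Together with Jensen's inequality, it gives
\[
\E_0(G_{j,a}^B)^2\le C|B|/|D_{n_j}| .
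\]
On the part of $B$ in the $j$th region, $X$ has density $1+\prod_aG_{j,a}^B$. Its total variation distance from the Poisson law there is at most $\E_0|G_{j,1}^BG_{j,2}^B|\le C|B|/|D_{n_j}|$.

Let $E$ and $E'$ be bounded Borel sets at distance at least $k$, and let $B=E\cup E'$. Obtain $X'$ from $X$ by using the Poisson law in each region whose diameter in the maximum norm is at least $k$. Every other region meets at most one of $E$ and $E'$. So $X'\cap E$ and $X'\cap E'$ are independent.

The modified regions have $|D_{n_j}|\ge k^d/C$, by Assumption \ref{as:win}, and these volumes grow geometrically. Hence the laws of $X\cap B$ and $X'\cap B$ are within $C|B|k^{-d}$ in total variation. Since $\alpha(\F(E),\F(E'))$ is at most three times this distance, (ii) follows.

\vspace{0.5em}
\noindent\emph{The limit law.} By (i), $\kappa_2=\delta_0$, so (\ref{eq:mean}) gives $\nu_n\E Q_n(w)=A(\phi)$. By Lemma \ref{lem:var}(b), both statistics in (iii) equal $\zeta_n(D_n)+o_p(1)$. The density of $X\cap D_{n_j}$ is at most $2^j$. So (\ref{eq:split}) gives $\zeta_{n_j}(D_{n_j})=\sum_a\zeta_{j,a}+o_p(1)$ under $X$. Finally,
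\begin{align*}
\E e^{it\sum_a\zeta_{j,a}}&=\prod_a\E_0e^{it\zeta_{j,a}}+\prod_a\E_0\big[G_{j,a}e^{it\zeta_{j,a}}\big]\\
&\to e^{-\sigma^2t^2/2}\Big\{1+(i/2)^re^{-\sigma^2/2}\sinh^r(\sigma^2t/r)\Big\}.
\end{align*}
The limit is $1-\sigma^2t^2/2+o(t^2)$ as $t\to0$, but it differs from $e^{-\sigma^2t^2/2}$. It is therefore the characteristic function of a non-Gaussian law. \hfill$\Box$

\subsection{Proof of Corollary \ref{cor:whittle}}\label{app:whittle}

In both cases $\widetilde I_n(\omega)=\nu_n\widehat Q_n(v)$, where $v$ is even, bounded by $2$, and supported in $2D_n$. By (\ref{eq:mean}) and Lemma \ref{lem:var}(a), $\sup_{n,\omega}\E|\widetilde I_n(\omega)|<\infty$. So the linear maps $\phi\mapsto\int_D\phi(\widetilde I_n-f)$ on $C(D)$ have norms $O_p(1)$.

By Theorem \ref{thm:main} or \ref{thm:edge}, these maps tend to zero in probability at each $\phi$, and hence uniformly on compact subsets of $C(D)$. Therefore $\mathcal L_n-\mathcal L=\int_Df_\theta^{-1}(\widetilde I_n-f)$ and its first two derivatives tend to zero in probability, uniformly in $\theta$. In particular, $\widehat\theta_n\to\theta_0$ in probability.

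With probability tending to one, a Taylor expansion gives
\[
0=\nabla\mathcal L_n(\theta_0)+\{\mathcal H+o_p(1)\}(\widehat\theta_n-\theta_0).
\]
Since $\nabla\mathcal L(\theta_0)=0$, we have $\nabla\mathcal L_n(\theta_0)=\int_D\nabla f_{\theta_0}^{-1}(\widetilde I_n-f)$. The same theorems and the Cram\'er--Wold device give $|D_n|^{1/2}\nabla\mathcal L_n(\theta_0)\Dcon\mathcal N(0,\Sigma)$, and the result follows. \hfill$\Box$

\end{document}
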